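\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{{\cal R}}

\begin{document}

\title{Worst-Case Gaps in Cascade\\ Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the bounds of Cuff, Su, and El Gamal for cascade multiterminal source coding can lie from the true rate-distortion region. For independent finite sources and distortion values in $[0,1]$, the inner bound can be improved exponentially, and no further. Suppose a code uses rate $R_2$ on the second link, and give the inner bound the same first-link rate and extra distortion $\epsilon \in (0,1)$. In the worst case it then needs second-link rate $2^{(1+o(1))R_2/\epsilon}$, as $R_2 \to \infty$. For the same class of problems its sum-rate is at most twice the optimum, and this factor is sharp. The outer bound can understate the rates by an arbitrary amount.

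The bounds are much closer when the decoder estimates a function of the sources, valued in the reproduction alphabet, under a metric or squared error. They are then within a factor of two in distortion, even for correlated sources. For metrics, either bound alone can account for the whole factor. For the sum of any two real sources of finite variance, under squared error, they are within half a bit on each link.
\end{abstract}

\section{Introduction}

When data is gathered along a chain of sensors, each node must merge what it hears with what it observes. The smallest network in which this happens is the {\em cascade multiterminal source coding} network of Cuff, Su, and El Gamal \cite{CSE}. Encoder 1 describes $X^n$ to Encoder 2 at rate $R_1$. Encoder 2, which observes $Y^n$, speaks to the decoder at rate $R_2$. The decoder's output $Z^n$ is judged by a distortion function $d(x,y,z)$.

The inner bound of \cite{CSE} forwards one part of the first message and recompresses the other part together with $Y^n$. It meets the outer bound of \cite{CSE} for lossless computation and for two classes of Markov coordination. For the sum of jointly Gaussian sources, with the variance of $X$ no larger than that of $Y$, the two sum-rates differ by at most one bit. One might hope that the bounds are always about this close.

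For example, suppose the sources are independent. Forwarding the whole first message then adds at most $R_1$ to the second link, and recompression is meant to avoid this cost. We construct sources for which a block code uses $s+O(\log s)$ bits per symbol on the first link and only $O(\log s)$ bits on the second. At the same distortion and first-link rate, the inner bound needs nearly $s$ bits on the second link. It saves almost nothing over forwarding.

Several related cascades are well understood. Permuter and Weissman \cite{PW} and Chia, Permuter, and Weissman \cite{CPW} find rate regions when Encoder 1 also observes $Y$. Yang, Grover, and Kar \cite{YGK} find the sum-rate for adding independent Gaussian sources to within $O(\sqrt{D})$, and show that the cut-set bound is loose. For general distortion functions, Liu and Li \cite{LiuLi} describe the inner bound of \cite{CSE} as the best known, and note that the region is unknown even for independent sources (see also \cite[Sec.~21.4]{EK}).

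Our question is also related to the direct sum problem of communication complexity, which asks whether many instances are cheaper to solve together than separately. Over a single link, shared randomness lets one symbol be described at nearly the asymptotic rate \cite{JRS,HJMR,SFRL}. Savings from batching are known in other models, such as deterministic two-party protocols \cite{MS}. Our example shows that the saving on the second link of a cascade can be exponential.

In this paper we find the worst-case loss of the inner bound for independent sources and bounded distortion, both in second-link rate and in sum-rate. We then show that the outer bound has no comparable guarantee. Finally, we turn to estimating a function of possibly correlated sources. There we prove a factor of two in distortion, sharp for metrics, and a one-bit gap for sums that does not require Gaussian sources. We do not determine the worst-case rate loss for correlated sources, or whether the inner bound can lose the full factor of two under squared error.

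\section{Problem Specifics}

Logarithms are base 2, and $[k]=\{1,\ldots,k\}$. Alphabets are finite except in Section \ref{sec sum}.

\subsection{Objective}

The pairs $(X_i,Y_i)$ are i.i.d.\ with law $p_0(x,y)$. A code of length $n$ consists of a message $I=i(X^n)$ with at most $2^{nR_1}$ values, a message $J=j(I,Y^n)$ with at most $2^{nR_2}$ values, and an output $Z^n=z^n(J)$. Its distortion is $\frac1n\sum_i \E\, d(X_i,Y_i,Z_i)$.

\subsection{Rate-Distortion Region}

The region $\R$ is the closure of the achievable triples $(R_1,R_2,D)$. Since $d$ is bounded and a code can be repeated on independent blocks, this agrees with the excess-distortion definition in \cite{CSE}.

The region $\R_{in}$ is the closure of the triples satisfying $D \geq \E\, d(X,Y,Z)$ and
\begin{align*}
R_1 &\geq I(X;U,V|Y),\\
R_2 &\geq I(X;U)+I(Y,V;Z|U)
\end{align*}
for some law $p_0(x,y)p(u,v|x)p(z|y,u,v)$. The region $\R_{out}$ is the closure of the triples satisfying $D \geq \E\, d(X,Y,Z)$ and
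\[
R_1 \geq I(X;U|Y), \qquad R_2 \geq I(X,Y;Z)
\]
for some law $p_0(x,y)p(u|x)p(z|y,u)$. By \cite{CSE}, $\R_{in}\subset\R\subset\R_{out}$. Our estimates are continuous in $(R_1,R_2,D)$, so it suffices to prove them before taking closures.

We will use the following standard single-letter reduction.

\begin{lemma}
\label{lem letter}
Consider a code for independent sources. Let $\tau$ be uniform on $[n]$ and independent of the sources, and put $(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau)$ and $C=(\tau,I)$. The joint law has the form $p(x)p(y)p(c|x)p(z|c,y)$, and
\[
I(X;C)\leq R_1, \quad I(Y;Z|C)\leq R_2, \quad I(X;Z)\leq R_2.
\]
\end{lemma}

\begin{IEEEproof}
Given $I$ and $Y_i$, the output $Z_i$ depends only on the other symbols of $Y^n$, which are independent of $(X^n,Y_i)$. This gives the factorization. Independence of the source symbols gives $\sum_i I(X_i;I)\leq H(I)$, $\sum_i I(Y_i;J|I)\leq H(J)$, and $\sum_i I(X_i;J)\leq H(J)$.
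\end{IEEEproof}

\section{General Inner Bound}

Throughout this section the sources are independent and $0\leq d\leq 1$. Let $\Gamma_\epsilon(R)$ be the least number such that, for every such problem,
\[
(R_1,R,D)\in\R \;\Longrightarrow\; (R_1,\Gamma_\epsilon(R),D+\epsilon)\in\R_{in}.
\]
If the inner bound were tight, $\Gamma_\epsilon(R)$ would be at most $R$.

\begin{theorem}[Worst-case gap]
\label{thm gap}
For independent finite sources and $0\leq d\leq 1$, the following hold.

(a) For every $\epsilon\in(0,1)$,
\[
\lim_{R\to\infty}\frac{\log\Gamma_\epsilon(R)}{R}=\frac1\epsilon .
\]

(b) At every distortion, the least sum-rate in $\R_{in}$ is at most twice the least sum-rate in $\R$. No smaller factor holds for all such problems.
\end{theorem}

We first show how the inner bound can imitate any code. Then we construct sources for which this imitation is essentially the best it can do.

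\subsection{Imitating a Code}

Encoder 1 does not know $Y^n$, but it can run Encoder 2 on invented sequences and forward the resulting messages as a list. Encoder 2 then chooses from the list by rejection sampling, as in the message compression of \cite{JRS,HJMR}.

\begin{lemma}
\label{lem list}
If $(R_1,R_2,D)\in\R$, then $\R_{in}$ contains $(R_1,R_1+R_2,D)$. For every $L>0$ and every integer $k\geq1$, it also contains
\[
\left(R_1,\;\; kR_2+\log k,\;\; D+\frac{R_2+1}{L}+\frac{2^L}{k}\right).
\]
\end{lemma}

\begin{IEEEproof}
Take a code and the variables of Lemma \ref{lem letter}. The first claim follows with $U=C$ and $V=\emptyset$.

For the second, let $\tilde Y_1^n,\ldots,\tilde Y_k^n$ be copies of $Y^n$, independent of each other and of everything else. Put
\[
J_l=j(I,\tilde Y^n_l), \quad U=(\tau,J_1,\ldots,J_k), \quad V=I.
\]
Then $Y$ is independent of $(X,U,V)$, and $X-C-U$ is a Markov chain. Hence $I(X;U,V|Y)=I(X;C)\leq R_1$. Since the $X_i$ are independent,
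\[
I(X;U)\leq \tfrac1n H(J_1,\ldots,J_k)\leq kR_2.
\]
The $k$ {\em candidates} $z_\tau(J_l)$ are functions of $U$. Given $(X,Y,C)$, they are i.i.d.\ with law $p(z|C)$.

For $(C,Y)=(c,y)$, define
\[
r(z)=\frac{p(z|c,y)}{p(z|c)}, \qquad \mu=\sum_{z:\,r(z)\leq 2^L}p(z|c,y).
\]
With probability $1-\mu$, give up at once. Otherwise scan the candidates in order, accepting a candidate $z$ with probability $2^{-L}r(z)$ if $r(z)\leq 2^L$ and rejecting it if not. Give up if none is accepted. Let $Z'$ be the first accepted candidate, or the first candidate if we give up. Then $Z'$ is generated from $(Y,U,V)$, and $I(Y,V;Z'|U)\leq H(Z'|U)\leq\log k$.

Each scanned candidate is accepted with probability $2^{-L}\mu$, and an accepted one has law $p(z|c,y)1\{r(z)\leq2^L\}/\mu$. So, given $(X,C,Y)$, the probability of producing $z$ without giving up is at most $p(z|C,Y)$. These outcomes contribute at most $D$ to the distortion.

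The conditional probability of giving up is
\[
1-\mu+\mu(1-2^{-L}\mu)^k\leq 1-\mu+2^L/k .
\]
We have $\E\log r(Z)=I(Y;Z|C)\leq R_2$. The negative part of $\log r(Z)$ has mean at most $\max_{r\leq1} r\log(1/r)<1$. Markov's inequality therefore gives
\[
\E(1-\mu)=\Prob(\log r(Z)>L)\leq (R_2+1)/L.
\]
Since $d\leq1$, the claim follows.
\end{IEEEproof}

\subsection{Sources That Require Forwarding}

In our example, Encoder 1 holds a short {\em seed} and a very long {\em tag}. Encoder 2 holds a sparse set of valid {\em keys}. The decoder must name a valid key and give the answer determined by the tag, the seed, and the key. It may offer one answer for every tag, and only the answer under the true tag is checked.

Working on one symbol, Encoder 1 cannot afford to send the tag, or the answers for enough keys to include a valid one. Encoder 2 does not know the tag, so it must pass along the seed. In a long block, however, Encoder 1 can list the seeds {\em sorted by tag}, without saying which symbol has which tag. Encoder 2 can then pick one key for the whole block and compute all the answers itself.

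Define $\phi(R)=R+2\log(R+1)+8$.

\begin{theorem}[Exponential separation]
\label{thm example}
Fix an integer $q\geq3$ and $\theta\in(0,1]$, and let $c_q=1+(q+6)\log q$. For all large integers $s$, there are independent finite sources and a distortion function with values in $\{0,1\}$ such that
\begin{equation}
\label{eq achievable}
\left(s+3\log s+q,\;\; \big(\theta+\tfrac1q\big)\log s+c_q,\;\; \tfrac2q\right)\in\R,
\end{equation}
while every triple in $\R_{in}$ satisfies
\begin{align}
D&\geq\theta-\frac5q-\frac{\phi(R_1)}{q^2s}-\frac{\phi(R_2)}{s}, \label{eq second}\\
D&\geq\theta-\frac6q-\frac{\phi(R_1)}{s}. \label{eq first}
\end{align}
\end{theorem}

To construct the sources, set
\begin{gather*}
K=s^32^s,\qquad m=q^3s,\qquad B=qm2^s,\\
N=2^{q^2s},\qquad M=qN,\qquad n_0=\lfloor(\theta+1/q)N\rfloor .
\end{gather*}
The set of keys is ${\cal W}=[2^Nm^{n_0}]$.

\begin{itemize}
\item The source $X=(T,\Sigma)$, a tag and a seed, is uniform on ${\cal X}=[M]\times[K]$.
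\item The source $Y=(F,\Lambda)$ has independent components. The flag $F\in\{0,1\}$ equals 1 with probability $\theta$. The set $\Lambda\subset{\cal W}$ contains each key independently with probability $1/m$.
\item An output is a pair $z=(w,a)$, where $w\in{\cal W}$ and $a:[M]\to[q]$.
\end{itemize}

Fix a table $g:{\cal X}\times{\cal W}\to[q]$. Call the output {\em correct} if
\[
w\in\Lambda \quad\mbox{and}\quad a(T)=g(X,w).
\]
The distortion is 1 if $F=1$ and the output is incorrect, and 0 otherwise.

We choose the table to defeat {\em single-symbol codes}. Such a code maps $X$ to a message, and then maps the message and $\Lambda$ to an output, both deterministically.

\begin{lemma}
\label{lem table}
For all large $s$ there is a table $g$ with the following properties.

(i) Every single-symbol code with at most $N$ messages and at most $B$ outputs is correct with probability at most $5/q$.

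(ii) Every single-symbol code with at most $2^s$ messages is correct with probability at most $6/q$.
\end{lemma}

\begin{IEEEproof}
Consider a code with messages $i\in[N]$ and outputs $(w_j,a_j)$, $j\in[B]$. Let $\pi(i,j)$ be the probability, over $\Lambda$, that message $i$ leads to output $j$ and that $w_j\in\Lambda$. For all $i$ and $w$,
\begin{equation}
\label{eq pi}
\sum_j\pi(i,j)\leq1, \qquad \sum_{j:\,w_j=w}\pi(i,j)\leq\frac1m .
\end{equation}
For $x=(t,\sigma)$, define
\[
\psi_i(x)=\sum_j\pi(i,j)\,1\{a_j(t)=g(x,w_j)\}.
\]
Since $\Lambda$ is independent of $X$, the code is correct with probability at most
\[
\Psi=\frac{1}{MK}\sum_x\max_{i\in[N]}\psi_i(x).
\]
Rounding $\pi$ down to multiples of $1/(qB)$ preserves (\ref{eq pi}) and lowers $\Psi$ by at most $1/q$. It is therefore enough to find a table for which $\Psi\leq4/q$ for every list of $B$ outputs and every rounded array satisfying (\ref{eq pi}).

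Fix such a list and array, and draw the entries of $g$ independently and uniformly. Group the terms of $m\psi_i(x)$ by key. By (\ref{eq pi}), this gives a sum of independent variables in $[0,1]$ with total mean at most $m/q$. The bound $e^\xi\leq1+(e-1)\xi$ on $[0,1]$ yields $\E\, e^{m\psi_i(x)}\leq e^{2m/q}$. By Jensen's inequality,
\[
\E\max_i\psi_i(x)\leq\frac1m\ln\left(Ne^{2m/q}\right)\leq\frac3q .
\]
These maxima lie in $[0,1]$ and are independent for different $x$. Hoeffding's inequality gives
\[
\Prob(\Psi>4/q)\leq\exp(-2MK/q^2).
\]

The number of lists and rounded arrays is at most $(|{\cal W}|q^M)^B(qB+1)^{NB}$. Since $|{\cal W}|\leq(2m^2)^N$ and $N\leq M$, its natural logarithm is at most
\[
MB\ln\left(2m^2q(qB+1)\right)=MB\cdot O(s),
\]
where the implied constant depends only on $q$. On the other hand, $2MK/q^2=2MBs^2/q^6$. For large $s$, the union bound produces a table satisfying (i).

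For (ii), fix the first map of the code. For each message $i$ and key $w$, choose $a_{i,w}$ to maximize the probability that $a(T)=g(X,w)$ given message $i$. Call the maximum $\gamma_i(w)$. The best second map outputs $(w,a_{i,w})$ for the key $w\in\Lambda$ with the largest $\gamma_i(w)$.

Restrict this map to the $qm$ keys with the largest $\gamma_i(w)$. The set $\Lambda$ misses all of them with probability at most $e^{-q}\leq1/q$, so the restriction loses at most $1/q$. The restricted code has at most $2^s\leq N$ messages and $qm2^s=B$ outputs. Now apply (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm example}]
Use the table from Lemma \ref{lem table}.

{\em The block code.} The block length is $N$. Encoder 1 sends the set of tags that occur in the block. It also sends, in increasing order of tag $t$, the seed $\sigma_t$ of the first symbol with tag $t$. There are at most $2^MK^N$ messages, so the rate is at most $q+\log K$.

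Encoder 2 looks for a key $w$ that belongs to $\Lambda_i$ for every $i$ with $F_i=1$, and uses an arbitrary key if there is none. It sets $a(t)=g((t,\sigma_t),w)$ for the tags that occur, and $a(t)=1$ for the others. It sends $(w,a)$, and the decoder outputs this pair at all $N$ positions. The rate is
\begin{align*}
\tfrac1N\log\left(|{\cal W}|q^M\right)&\leq1+(\theta+1/q)\log m+q\log q\\
&\leq(\theta+1/q)\log s+c_q .
\end{align*}

A symbol incurs distortion only if its tag occurred earlier in the block or no suitable key exists. The first event has probability at most $N/M=1/q$. By Chebyshev's inequality, more than $n_0$ flags equal 1 with probability at most $q^2/(4N)$. When at most $n_0$ do, no suitable key exists with probability at most $(1-m^{-n_0})^{|{\cal W}|}\leq\exp(-2^N)$. The total is at most $2/q$ for large $s$. This proves (\ref{eq achievable}).

{\em The inner bound.} We use the conditional form of the strong functional representation lemma of Li and El Gamal \cite[Thm.~1 and (2)]{SFRL}. For finite random variables $(A_0,A_1,A_2)$ with $\iota=I(A_1;A_2|A_0)$, it gives a variable $\Omega$, independent of $(A_0,A_1)$, such that $A_2$ is a function of $(A_0,A_1,\Omega)$ and
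\[
H(A_2|A_0,\Omega)\leq\iota+\log(\iota+1)+4.
\]

Take a law that places $(R_1,R_2,D)$ in $\R_{in}$. Apply this lemma three times, with independent $\Omega_1,\Omega_2,\Omega_3$, to realize the law as
\begin{gather*}
U=u(X,\Omega_1),\qquad V=v(X,U,\Omega_2),\\
Z=z(Y,V,U,\Omega_3).
\end{gather*}
Here $\Omega=(\Omega_1,\Omega_2,\Omega_3)$ is independent of $(X,Y)$. Since the sources are independent, $I(X;U)+I(X;V|U)=I(X;U,V|Y)\leq R_1$. Therefore
\begin{align*}
H(U,V|\Omega)&\leq H(U|\Omega_1)+H(V|U,\Omega_2)\leq\phi(R_1),\\
H(Z|\Omega)&\leq H(U|\Omega_1)+H(Z|U,\Omega_3)\leq\phi(R_2).
\end{align*}

For each value $\omega$ of $\Omega$, we have a deterministic code with message $(U,V)$. Call a message {\em rare} if its probability given $\omega$ is below $1/N$. Call an output rare if its probability given $\omega$ is below $2^{-s}$. By Markov's inequality, the probability of a rare message or a rare output, averaged over $\Omega$, is at most
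\[
\frac{\phi(R_1)}{q^2s}+\frac{\phi(R_2)}{s}.
\]
For each $\omega$, replace every rare message by a message that is not rare, or by one fixed message if all are rare. Do the same for outputs. The new code has at most $N$ messages and at most $2^s\leq B$ outputs.

Given $F=1$, the new code is a single-symbol code. By Lemma \ref{lem table}(i), its distortion is at least $\theta(1-5/q)\geq\theta-5/q$. It agrees with the original code unless a rare message or output occurs, which proves (\ref{eq second}).

For (\ref{eq first}), call a message rare if its conditional probability is below $2^{-s}$, leave the outputs alone, and use Lemma \ref{lem table}(ii).
\end{IEEEproof}

\subsection{Matching the Two Estimates}

\begin{IEEEproof}[Proof of Theorem \ref{thm gap}]
(a) Fix $\eta\in(0,\epsilon)$. Apply Lemma \ref{lem list} with $L=(R+1)/(\epsilon-\eta)$ and $k=\lceil2^L/\eta\rceil$. This gives $\Gamma_\epsilon(R)\leq kR+\log k$, so the upper limit is at most $1/(\epsilon-\eta)$. Let $\eta\to0$.

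For the lower limit, take $q$ large enough that $\theta=\epsilon+9/q\leq1$. Let $s$ be the largest integer with $(\theta+1/q)\log s+c_q\leq R$, and put $R_1=s+3\log s+q$. By (\ref{eq achievable}), $(R_1,R,2/q)\in\R$. Hence $(R_1,\Gamma_\epsilon(R),\epsilon+2/q)\in\R_{in}$.

For large $R$ we have $\phi(R_1)/(q^2s)\leq1/q$, so (\ref{eq second}) gives
\[
\phi(\Gamma_\epsilon(R))\geq s\,(\theta-\epsilon-8/q)=s/q.
\]
The lower limit is thus at least $1/(\epsilon+10/q)$. Let $q\to\infty$.

(b) The first claim of Lemma \ref{lem list} gives a sum-rate of $2R_1+R_2\leq2(R_1+R_2)$.

For sharpness, take $\theta=1$ and $D=2/q$, and let $s\to\infty$. By (\ref{eq achievable}), the least sum-rate in $\R$ is at most $(1+o(1))s$. Consider a triple in $\R_{in}$ with this distortion and with $R_1+R_2\leq2s$. Then $\phi(R_i)=R_i+o(s)$ for $i=1,2$, and $\phi(R_1)/(q^2s)\leq1/q$. By (\ref{eq second}) and (\ref{eq first}), both rates are at least $(1-8/q-o(1))s$. So the least sum-rate in $\R_{in}$ is at least $(2-16/q-o(1))s$. Let $q\to\infty$.
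\end{IEEEproof}

\section{General Outer Bound}

The outer bound charges the second link only for what $Z$ reveals about the sources. An actual code also pays for arbitrary choices made by Encoder 1, once they are mixed with $Y$. A shifted version of the index problem \cite{KNR} makes this cost as large as we like.

\begin{theorem}[Unbounded gap]
\label{thm outer}
For all integers $q,\ell\geq2$, there are independent finite sources and a distortion function with values in $\{0,1\}$ such that $(\log q,\log q,0)\in\R_{out}$, while every triple in $\R$ satisfies
\begin{equation}
\label{eq outer}
D\geq1-\frac2q-\frac{q^2R_1}{\sqrt\ell}-\frac{2(R_2+1)}{\log\ell}.
\end{equation}
\end{theorem}

For fixed $q$ and any fixed rates, the right side of (\ref{eq outer}) tends to $1-2/q$ as $\ell\to\infty$.

\begin{IEEEproof}
Let $X$ be a uniformly random function from $\mathbb{Z}_\ell$ to $[q]$, and let $Y$ be uniform on $\mathbb{Z}_\ell$. An output $z=(z',z'')\in\mathbb{Z}_\ell\times[q]$ has distortion 0 if $z''=X(z'-Y)$, and 1 otherwise.

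For the outer bound, take an independent uniform position $A$, and set $U=(A,X(A))$ and $Z=(A+Y,X(A))$. The distortion is zero, and $I(X;U|Y)=I(X,Y;Z)=\log q$.

Now take any code and the variables of Lemma \ref{lem letter}. Write $Z=(Z',Z'')$ and $A=Z'-Y$. Then
\[
H(A|C)\geq H(A|C,Z)=H(Y|C,Z)\geq\log\ell-R_2 .
\]
Let ${\cal G}_c$ be the set of positions $\alpha$ at which some value of $X(\alpha)$ has probability above $2/q$ given $C=c$. By Pinsker's inequality, the conditional law at such a position has divergence at least $2/q^2$ from the uniform law. Since $\sum_\alpha I(X(\alpha);C)\leq R_1$, we get $\E|{\cal G}_C|\leq q^2R_1$. Hence
\[
\Prob(|{\cal G}_C|>\sqrt\ell)\leq q^2R_1/\sqrt\ell .
\]
Let $\beta$ be the probability that $|{\cal G}_C|\leq\sqrt\ell$ and $A\in{\cal G}_C$. Conditioning on whether this event occurs gives
\[
H(A|C)\leq1+(1-\beta/2)\log\ell,
\]
so $\beta\leq2(R_2+1)/\log\ell$.

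Finally, $X$ is independent of $(Y,Z)$ given $C$. So the probability that $A\notin{\cal G}_C$ and $Z''=X(A)$ is at most $2/q$. Adding the three probabilities proves (\ref{eq outer}).
\end{IEEEproof}

\section{Special Cases}

From here on the sources may be correlated.

\subsection{Estimating a Function}

Suppose the decoder wants $S=f(X,Y)$, where $f$ takes values in the reproduction alphabet ${\cal Z}$, and $d(x,y,z)=\Delta(f(x,y),z)$. For a given rate pair, let $D_{out}$, $D^*$, and $D_{in}$ be the least distortions in $\R_{out}$, $\R$, and $\R_{in}$.

Encoder 2 can remove the cost identified in Theorem \ref{thm outer} by replacing $Z$ with a fresh sample of $S$ given $Z$. Such resampling at most doubles the error, as in the nearest neighbor rule of Cover and Hart \cite{CH} and the perceptual coding bound of Blau and Michaeli \cite{BM}.

\begin{theorem}[Factor of two]
\label{thm two}
Let $\Delta$ be a metric on ${\cal Z}$ or a squared Euclidean distance. For every $p_0(x,y)$, every $f$ with values in ${\cal Z}$, and every rate pair,
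\[
D_{out}\leq D^*\leq D_{in}\leq2D_{out}.
\]
For metrics, each bound can lose the whole factor. That is, for every $\eta>0$ there is a problem with independent sources and a rate pair for which $D_{out}\leq1$ and $D^*\geq2-\eta$. There is another for which $D^*\leq1+\eta$ and $D_{in}\geq2-\eta$.
\end{theorem}

\begin{IEEEproof}
Let $(U,Z)$ place $(R_1,R_2,D)$ in $\R_{out}$. Draw $\tilde Z$ from $p_{S|Z}(\cdot|Z)$, independently of all other variables given $Z$. In the inner bound, forward nothing, let $V$ be this $U$, and use $\tilde Z$ as the output. The first rate condition is unchanged. For the second, $(\tilde Z,Z)$ has the same law as $(S,Z)$, so
\[
I(Y,V;\tilde Z)\leq I(Z;\tilde Z)=I(Z;S)\leq I(X,Y;Z)\leq R_2 .
\]
For a metric, $\E\Delta(S,\tilde Z)\leq\E\Delta(S,Z)+\E\Delta(Z,\tilde Z)\leq2D$. For squared error, $S$ and $\tilde Z$ are i.i.d.\ given $Z$, so
\[
\E|S-\tilde Z|^2=2\,\E\big|S-\E[S|Z]\big|^2\leq2D.
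\]

For sharpness, start from either of our examples, with output alphabet ${\cal Z}_0$ and distortion $d_0$. Let ${\cal Z}$ be the disjoint union of ${\cal X}\times{\cal Y}$ and ${\cal Z}_0$, and let $f(x,y)=(x,y)$. Put $(x,y)$ and $z\in{\cal Z}_0$ at distance $1+d_0(x,y,z)$, and put all other distinct points at distance 2. Every nonzero distance is 1 or 2, so this is a metric.

A code or test channel with distortion $D$ under $d_0$ has distortion $1+D$ under $\Delta$. Conversely, given an output $Z\in{\cal Z}$, let $\bar Z=Z$ if $Z\in{\cal Z}_0$, and let $\bar Z$ be a fixed element of ${\cal Z}_0$ otherwise. This increases no rate, and
\[
\Delta(S,Z)\geq1+d_0(X,Y,\bar Z)-2\cdot1\{Z=S\}.
\]
We have $I(X;Z)\leq R_2$, for codes by Lemma \ref{lem letter} and in the inner bound by data processing. Since $X$ is uniform, Fano's inequality gives $\Prob(Z=S)\leq(R_2+1)/\log|{\cal X}|$.

For Theorem \ref{thm outer} at rates $(\log q,\log q)$, this probability vanishes as $\ell\to\infty$. So $D_{out}\leq1$ and $D^*\geq2-3/q$ for large $\ell$. For Theorem \ref{thm example} with $\theta=1$ and the rates in (\ref{eq achievable}), it vanishes as $s\to\infty$. So $D^*\leq1+2/q$ and, by (\ref{eq second}), $D_{in}\geq2-7/q$ for large $s$. Take $q$ large.
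\end{IEEEproof}

At $D_{out}=0$, Theorem \ref{thm two} recovers the tightness of the bounds for lossless computation shown in \cite{CSE}.

\subsection{Sum of Real Sources}
\label{sec sum}

Let $X$ and $Y$ be real with finite variances, and let $d(x,y,z)=(x+y-z)^2$. As in the Gaussian calculation of \cite{CSE}, we compare the two single-letter regions with continuous auxiliary variables allowed. The resampling argument above applies unchanged. For a sum, the lost factor of two can be bought back with Gaussian noise, in the manner of Zamir's bound on the Wyner-Ziv rate loss \cite{Zamir}.

\begin{lemma}
\label{lem bit}
For any two real sources of finite variance and any $D>0$, if $(R_1,R_2,D)\in\R_{out}$, then $(R_1+\frac12,R_2+\frac12,D)\in\R_{in}$.
\end{lemma}

\begin{IEEEproof}
Let $(U,Z)$ place $(R_1,R_2,D)$ in $\R_{out}$, and write $S=X+Y$. Take an independent $G\sim{\cal N}(0,D)$ and set
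\[
U'=(U,X+G), \qquad Z'=(Z+S+G)/2 .
\]
The output $Z'$ can be generated from $(U',Y)$, and $\E(S-Z')^2\leq D/2$.

Since $Z$ is independent of $(X,G)$ given $(U,Y)$,
\begin{align*}
I(X;U'|Y)&\leq R_1+h(S+G|U,Y,Z)-h(G),\\
I(X,Y;Z')&\leq R_2+h(S+G|Z)-h(G).
\end{align*}
Each conditional entropy is at most $h(S-Z+G)\leq h(G)+\frac12$, because $S-Z+G$ has second moment at most $2D$. Thus $(R_1+\frac12,R_2+\frac12,D/2)\in\R_{out}$. Resampling as in Theorem \ref{thm two} finishes the proof.
\end{IEEEproof}

The one-bit gap of \cite{CSE} is measured from the cut-set bound, whereas Lemma \ref{lem bit} uses $\R_{out}$ itself. In exchange, it needs no Gaussian assumption or ordering of the variances, and it applies to every rate pair.

The total of one bit cannot be reduced, because distortion accumulates across the two links, as shown in \cite{YGK}. To see this directly, take independent Gaussian sources with variances $P_X$ and $P_Y$. In the inner bound, $X$ is independent of $(Y,Z)$ given $(U,V)$. With $\hat X=\E[X|U,V]$, we have $I(X;\hat X)\leq R_1$ and $I(Y;Z-\hat X)\leq R_2$, so
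\begin{align*}
D&\geq\E(X-\hat X)^2+\E\big(Y-(Z-\hat X)\big)^2\\
&\geq P_X2^{-2R_1}+P_Y2^{-2R_2}.
\end{align*}
Hence $R_1+R_2\geq1+\frac12\log(P_XP_Y/D^2)$. In the outer bound, $U=X+G$ and $Z=U+Y$ give the sum-rate
\[
\frac12\log\left(1+\frac{P_X}{D}\right)+\frac12\log\left(1+\frac{P_X+P_Y}{D}\right).
\]
The difference tends to one bit as $D/P_X\to0$ and $P_X/P_Y\to0$.

\end{document}
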